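# A Short Convergence Proof for Objective-Derivative-Free Methods with Nondegenerate Search Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give one short convergence proof for both feasible descent methods of Lucidi, Sciandrone and Tseng. Their hypotheses are a compact level set, continuity of the linearized cones, and metric regularity. Under these hypotheses, the objective has nonnegative slope along every limit of the relevant search directions, at some cluster point of the first method and at every cluster point of the second. These points are stationary provided that the limit directions generate the cone of first-order feasible variations. The proof in the 1999 report takes this property to be automatic. We show by an example that it is not, and that the stationarity theorems are false without it. The property holds when the directions come from a finite set, and it can always be secured by a suitable choice of directions.

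**Key words.** Derivative-free method, constrained optimization, arc search, limit direction, stationary point.

## 1. Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\mathcal F=\{x\in\Re^n: g_i(x)\le 0,\ i=1,\dots,m\},\tag{1}$$

with $f,g_1,\dots,g_m$ continuously differentiable on $\Re^n$. A method may use the constraint gradients, but it has access only to values of $f$. Neither convexity nor Lipschitz continuity of gradients is assumed.

Lucidi, Sciandrone and Tseng [6] introduced two methods for (1) that sample $f$ along projected rays. Their main result [6, Propositions 5.2 and 6.2] states that, under Assumptions A, B, C below, the first method has a stationary cluster point and the second has only stationary cluster points. Later analyses of related methods treat linear constraints [5], bound constraints [2], and smooth convex sets [3]. They concern other algorithms and narrower classes of feasible sets. We know of no proof for the setting of [6] other than that of its authors. Throughout, [6] means the 1999 report; we have not compared it with the text of the journal version.

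The result needs one correction. The proof of [6, Proposition 4.1] asserts that the limits of the search directions generate the cone of first-order feasible variations. This can fail, and Example 5.1 shows that both convergence statements are then false. We therefore cannot prove them verbatim. We state the asserted property as Assumption D and make no other change to the hypotheses, the methods or the conclusions. The need for some uniformity in the directions is well known in direct search [4, 5]. Stating a conclusion first for limit directions follows Audet and Dennis [1].

The proof here consists of Propositions 3.1, 4.1 and 4.2, which replace a chain of seven propositions in [6]. We keep from [6] the standard principle that a rejected short step bounds a directional derivative, and an observation on the inner loop of the second method. The savings come from three points.

- A projected step of size $\alpha$ moves a feasible point by at most $2\alpha$. This replaces the induction over subsequences in [6, Proposition 5.1], which uses both regularity assumptions.
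- The tentative stepsize and the active-set tolerance satisfy the same contracting recursion. This removes the tracing of each stepsize back to the last successful search, and a separate argument by contradiction.
- One number $\sigma_k\to0$ controls the stepsizes, the displacements and the slack of any blocking constraint in iteration $k$. Both methods can then be treated together, one direction at a time.

As a result, each of Assumptions B, C, D is used exactly once in the proof. Section 5 examines Assumption D and is not part of the proof.

We use the notation of [6]. The norm is Euclidean, $[s]_+=\max\{0,s\}$, and $P_S[x]$ is the set of points of a closed set $S$ nearest to $x$, identified with its only element when $S$ is convex. For $x\in\mathcal F$, $\epsilon\ge0$ and $I\subseteq\{1,\dots,m\}$, put

$$I(x;\epsilon)=\{i: g_i(x)\ge-\epsilon\},\qquad T_I(x)=\{d:\nabla g_i(x)^Td\le0\ \ \forall i\in I\},$$

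and write $T(x;\epsilon)=T_{I(x;\epsilon)}(x)$, $I(x)=I(x;0)$, $T(x)=T(x;0)$. A point $\bar x\in\mathcal F$ is *stationary* if $\nabla f(\bar x)^Td\ge0$ for all $d\in T(\bar x)$. The starting point $x_0\in\mathcal F$ is subject to the following condition.

**Assumption A.** The set $\mathcal L=\{x\in\mathcal F: f(x)\le f(x_0)\}$ is compact.

## 2. Search Directions and Search Arcs

At the iterate $x_k$, each method selects a set $D_k$ of unit vectors, with $|D_k|$ bounded independently of $k$. The first method uses Assumption 1, with a variable tolerance $\epsilon_k>0$. The second uses Assumption 2, with a constant $\epsilon^*>0$.

**Assumption 1.** $\operatorname{cone}\{D_k\}=T(x_k;\epsilon_k)$.

**Assumption 2.** $\operatorname{cone}\{D_k\cap T(x_k;\epsilon)\}=T(x_k;\epsilon)$ for every $\epsilon\in[0,\epsilon^*]$.

Suppose that a subsequence $\{x_k\}_K$ converges to $\bar x$. Put

$$G_k=D_k\ \text{ for the first method},\qquad G_k=D_k\cap T_{I(\bar x)}(x_k)\ \text{ for the second}.$$

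A *limit direction* of $\{x_k\}_K$ is a limit of vectors $d_k\in G_k$ along an infinite subset of $K$. The following is the property asserted in [6].

**Assumption D.** Whenever $\{x_k\}_K\to\bar x$, the closed convex cone generated by the limit directions contains $T(\bar x)$.

Both methods are built from one procedure, which combines the initial test and the Expansion Step of [6]. It updates a current point $y\in\mathcal F$ and a tentative stepsize $a>0$.

**Search along $e$** (where $\|e\|\le1$)

*Parameters.* $\gamma>0$ and $\theta_1,\omega\in(0,1)$.

*Step 1.* Let $\bar\alpha\in[0,\infty]$ be the supremum of the $\xi\ge0$ that satisfy

$$g_i(y)+\xi\nabla g_i(y)^Te\le0,\qquad i=1,\dots,m.\tag{2}$$

*Step 2.* If $\bar\alpha>0$, test $\xi=\min\{\bar\alpha,a/\omega^l\}$ for $l=0,1,\dots$, until a stepsize is rejected or $\bar\alpha$ is accepted. A test picks $w\in P_{\mathcal F}[y+\xi e]$ and accepts $\xi$ if and only if

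$$f(w)\le f(y)-\gamma\xi^2.\tag{3}$$

*Step 3.* If some stepsize was accepted, let $\alpha$ be the last one, replace $y$ by the corresponding $w$, and replace $a$ by $\alpha$. Otherwise let $\alpha=0$, keep $y$, and replace $a$ by $\theta_1a$.

When discussing a search, we write $y$ and $a$ for the values at its start, and $\xi$ for the last stepsize tested ($\xi=0$ if there is none). Thus

$$\alpha\le\xi\le\max\{a,\alpha/\omega\}.\tag{4}$$

We call the search *blocked* if $\alpha=\bar\alpha$. An unblocked search ends by rejecting a stepsize $\xi>0$ that satisfies (2).

## 3. Regularity Assumptions

The two conditions on the constraints are those of [6]. For closed cones $T_1,T_2$, let $\operatorname{dist}(T_1,T_2)$ be the largest distance from a unit vector of $T_1$ to $T_2$, or zero if $T_1=\{0\}$.

**Assumption B.** For feasible sequences $x_k\to\bar x$, $y_k\to\bar x$ and index sets $I_k\subseteq I(\bar x)$, we have $\operatorname{dist}(T_{I_k}(x_k),T_{I_k}(y_k))\to0$.

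**Assumption C.** Each $\bar x\in\mathcal F$ has a neighborhood on which $\min_{z\in\mathcal F}\|z-x\|\le\eta\sum_i[g_i(x)]_+$, for some $\eta>0$.

Assumption C makes the search arcs straight to first order, so that rejected steps carry information on $\nabla f$.

**Proposition 3.1.** *Let Assumption C hold. Suppose that $y_k\in\mathcal F$, $\|e_k\|\le1$ and $\xi_k>0$ satisfy (2), with $y_k\to\bar x$ and $\xi_k\to0$. If $w_k\in P_{\mathcal F}[y_k+\xi_ke_k]$, then*

$$w_k=y_k+\xi_ke_k+o(\xi_k).\tag{5}$$

*If, moreover, (3) fails for every $k$ and $e_k\to\bar d$, then $\nabla f(\bar x)^T\bar d\ge0$.*

**Proof.** By (2) and the continuity of $\nabla g_i$, we have $[g_i(y_k+\xi_ke_k)]_+=o(\xi_k)$ for each $i$. Assumption C gives (5). Under the further hypotheses, (5) and the continuity of $\nabla f$ give

$$-\gamma\xi_k<\frac{f(w_k)-f(y_k)}{\xi_k}\longrightarrow\nabla f(\bar x)^T\bar d.\qquad∎$$

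## 4. The Feasible Descent Methods

We now restate the methods of [6]. Both start from $x_0$ with $a=a_0>0$. The value of $a$ is carried from each search to the next, also across iterations. The first method has the further parameters $\epsilon_0>0$ and $\theta_2\in(0,1)$.

**Algorithm 1** (iteration $k$)

*Step 1.* Select $D_k$ as in Assumption 1, and put $y=x_k$.

*Step 2.* For each $d\in D_k$ in turn, search along $e=P_{T_I(y)}[d]$, where $I=I(x_k;\epsilon_k)$. As soon as a search is blocked, put $\epsilon_{k+1}=\epsilon_k$ and go to Step 3. If none is blocked, put $\epsilon_{k+1}=\theta_2\epsilon_k$.

*Step 3.* Take any $x_{k+1}\in\mathcal F$ with $f(x_{k+1})\le f(y)$.

**Algorithm 2** (iteration $k$)

*Step 1.* Select $D_k$ as in Assumption 2, and put $y=x_k$. List the distinct sets $I(x_k;\epsilon)$, $0\le\epsilon\le\epsilon^*$, from largest to smallest.

*Step 2.* For each $d\in D_k$ in turn, run through the sets $I$ of the list. For each set, search along

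$$e=P_{T_J(y)}[d],\qquad J=\{i\in I:\nabla g_i(x_k)^Td\le0\}.$$

Pass to the next $d$ after a search with $e=d$, or when the list is exhausted.

*Step 3.* Take any $x_{k+1}\in\mathcal F$ with $f(x_{k+1})\le f(y)$.

**Note 1.** Projection onto a closed convex cone does not increase the norm, so $\|e\|\le1$. The list in Algorithm 2 is nested and has at most $m+1$ members. Hence the number of searches per iteration is bounded in both methods.

We use the following elementary fact twice. For nonnegative sequences and $\theta\in(0,1)$,

$$u_{t+1}\le\theta u_t+b_t\ \text{ and }\ b_t\to0\quad\Longrightarrow\quad u_t\to0.\tag{6}$$

Indeed, iterating from any index $s$ gives $\limsup u_t\le\sup_{t\ge s}b_t/(1-\theta)$.

Let $\sigma_k$ be the sum of the final stepsizes $\xi$ over the searches of iteration $k$. The next proposition needs neither Assumption B nor Assumption C.

**Proposition 4.1.** *Under Assumption A, either algorithm satisfies the following.*

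*(i) Every search terminates, and all points $x_k$ and $y$ lie in $\mathcal L$.*

*(ii) We have $\sigma_k\to0$, and $\|y-x_k\|\le2\sigma_k$ throughout iteration $k$.*

*(iii) Let $M$ bound all $\|\nabla g_i\|$ on the convex hull of $\mathcal L$. If a search of iteration $k$ with $e\in T_{I(x_k;\epsilon)}(y)$ is blocked, then $\epsilon<3M\sigma_k$.*

**Proof.** (i) No update increases $f$, so the points stay in $\mathcal L$. Every accepted stepsize satisfies $\gamma\xi^2\le f(x_0)-\min_{\mathcal L}f$, so the tests in a search cannot continue indefinitely.

(ii) Number all searches of the run consecutively by $t$. (If there are finitely many, then $\sigma_k=0$ eventually.) By (3) and the update of $a$,

$$\gamma\sum_t\alpha_t^2\le f(x_0)-\min_{\mathcal L}f,\qquad a_{t+1}\le\theta_1a_t+\alpha_t.$$

Hence $\alpha_t\to0$, then $a_t\to0$ by (6), and $\xi_t\to0$ by (4). Note 1 gives $\sigma_k\to0$.

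Since $y$ is feasible, a point $w\in P_{\mathcal F}[y+\alpha e]$ is no farther from $y+\alpha e$ than $y$ is. Thus $\|w-y\|\le2\alpha\le2\xi$. Summing over the searches of the iteration gives the stated bound.

(iii) Since $\alpha=\bar\alpha$, some $i$ has $\nabla g_i(y)^Te>0$ and $g_i(y)+\alpha\nabla g_i(y)^Te=0$. The inequality shows that $i\notin I(x_k;\epsilon)$. Therefore

$$\epsilon<-g_i(x_k)=g_i(y)-g_i(x_k)+\alpha\nabla g_i(y)^Te\le2M\sigma_k+M\sigma_k.\qquad∎$$

We can now prove the main result. For Algorithm 1, let $K^*$ be the set of iterations with no blocked search. For Algorithm 2, let $K^*$ be the set of all iterations.

**Proposition 4.2.** *Let Assumptions A, B, C hold. For either algorithm, $\{x_k\}$ is bounded and $K^*$ is infinite. If $K\subseteq K^*$ and $\{x_k\}_K\to\bar x$, then*

$$\nabla f(\bar x)^T\bar d\ge0\quad\text{for every limit direction }\bar d\text{ of }\{x_k\}_K.\tag{7}$$

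*If Assumption D also holds, then at least one cluster point of Algorithm 1, and every cluster point of Algorithm 2, is stationary for (1).*

**Proof.** Boundedness follows from Proposition 4.1(i). In Algorithm 1, an iteration either multiplies $\epsilon_k$ by $\theta_2$ or contains a blocked search. By Proposition 4.1(iii),

$$\epsilon_{k+1}\le\theta_2\epsilon_k+3M\sigma_k.$$

So $\epsilon_k\to0$ by (6), and $K^*$ is infinite.

Let $K\subseteq K^*$ and $\{x_k\}_K\to\bar x$. Fix $\epsilon>0$ such that $g_i(\bar x)<-\epsilon$ for all $i\notin I(\bar x)$, with $\epsilon\le\epsilon^*$ in the case of Algorithm 2. By continuity,

$$I(x_k;\epsilon)=I(\bar x)\qquad\text{for all large }k\in K.\tag{8}$$

Put $I_k=I(x_k;\epsilon_k)$ for Algorithm 1 and $I_k=I(x_k;\epsilon)$ for Algorithm 2. For large $k\in K$, we then have

$$I_k\subseteq I(\bar x),\qquad G_k=D_k\cap T_{I_k}(x_k).\tag{9}$$

We claim that, for large $k\in K$ and each $d\in G_k$, *iteration $k$ contains an unblocked search along $e=P_{T_{I_k}(y)}[d]$.*

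For Algorithm 1, this is the meaning of $k\in K^*$. In Algorithm 2, $I_k$ is on the list and $d\in T_{I_k}(x_k)$. If the loop for $d$ reaches $I_k$, it uses $J=I_k$. If it stops earlier, it does so with $J\supseteq I_k$ and $e=d\in T_J(y)\subseteq T_{I_k}(y)$. Either way, a search along $P_{T_{I_k}(y)}[d]$ takes place. By Proposition 4.1(iii), it is unblocked once $3M\sigma_k\le\epsilon$. This proves the claim.

Now let $d_k\in G_k$ tend to $\bar d$ along a subset of $K$, and let $y_k,e_k,\xi_k$ belong to the search that the claim supplies for $d_k$. Proposition 4.1(ii) gives $y_k\to\bar x$ and $\xi_k\to0$. By (9) and Assumption B,

$$\|e_k-d_k\|\le\operatorname{dist}(T_{I_k}(x_k),T_{I_k}(y_k))\to0.$$

The search is unblocked, so $\xi_k$ is positive, satisfies (2), and is rejected. Proposition 3.1 yields (7).

Under Assumption D, (7) extends by linearity and continuity to all of $T(\bar x)$. Thus every cluster point of the bounded sequence $\{x_k\}_{K^*}$ is stationary. ∎

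**Note 2.** The projection onto $\mathcal F$ need not be exact. It suffices that $w\in\mathcal F$ and that its distance from $y+\xi e$ be at most a fixed multiple $\kappa$ of the minimum. The constants $2$ and $3$ above then become $1+\kappa$ and $2+\kappa$. This covers the projections onto $\mathcal F$ in other norms that [6] allows.

## 5. Nondegeneracy of the Search Directions

We first show that Assumption D cannot be omitted.

**Example 5.1.** Let $n=2$, $f(x)=\|x\|^2$ and $x_0=(0,1)$, with the single constraint $g_1\equiv-1$. All the cones $T_I(x)$ equal $\Re^2$, and Assumptions A, B, C hold. For arbitrary parameter values, take

$$D_k=\Big\{(0,1),\ \big(\pm\sqrt{1-s_k^2},\,-s_k\big)\Big\},\qquad s_k=\tfrac12\min\{1,\,a_0\theta_1^{3k+2}\}.$$

These three unit vectors positively span $\Re^2$, so Assumptions 1 and 2 hold. Run either algorithm with $x_{k+1}=y$. Each iteration makes three searches, all with $e=d$ and $\bar\alpha=\infty$. If all earlier tests were rejections, a search of iteration $k$ starts at $x_0$ and tests a stepsize $\xi\ge a_0\theta_1^{3k+2}\ge2s_k$. Then

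$$f(x_0+\xi d)-f(x_0)\ge\xi(\xi-2s_k)\ge0,$$

so this stepsize is rejected too. By induction, $x_k=x_0$ for all $k$, although $\nabla f(x_0)=(0,2)$. This contradicts [6, Propositions 5.2 and 6.2] as printed. The limit directions $(0,1)$ and $(\pm1,0)$ satisfy (7), but they generate only a half-plane.

The same failure occurs for any metrically regular constraints if the directions chosen at a fixed point degenerate.

**Proposition 5.2.** *Let Assumption C hold. Consider a run of either algorithm on a constant objective, with $x_k=x_0$ for all $k$. Suppose that the closed convex cone generated by the limit directions of the whole sequence does not contain $T(x_0)$. Then the same run is valid for a continuously differentiable objective that satisfies Assumption A and for which $x_0$ is not stationary.*

**Proof.** Translate so that $x_0=0$. By separation, there is $v$ with $v^T\bar d\ge0$ for all limit directions $\bar d$, and $v^Td<0$ for some $d\in T(0)$.

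Every search has $e=d$, and it makes a test only if $d\in T(0)$, in which case $d\in G_k$. Let $w_t$ be the nonzero trial points, and put $r_t=\|w_t\|$ and $\eta_t=[-v^Tw_t]_+/r_t$. If there are infinitely many, their stepsizes tend to zero, and (5) shows that every cluster point of $w_t/r_t$ is a limit direction. Hence $\eta_t\to0$.

Define $\psi(r)=\sup_t2\eta_t\min\{1,r/r_t\}$ for $r\ge0$, with $\psi=0$ if there are no points $w_t$. This function vanishes at $0$ and is continuous, being a uniform limit of finite maxima. Therefore

$$f(x)=v^Tx+\|x\|^2+\int_0^{\|x\|}\psi(r)\,dr$$

is continuously differentiable and coercive, with $\nabla f(0)=v$. Since $f(w_t)\ge v^Tw_t+\eta_tr_t\ge0=f(0)$, every test is again a rejection. ∎

In the other direction, a bound on the coefficients is enough for Assumption D.

**Proposition 5.3.** *Let Assumptions A and B hold. Suppose there is $\rho$ such that, for every $k$ and every cone $T$ occurring in Assumption 1 or 2 (according to the algorithm), each $u\in T$ is a nonnegative combination of $D_k\cap T$ with coefficients at most $\rho\|u\|$. Then Assumption D holds.*

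**Proof.** Let $\{x_k\}_K\to\bar x$, and let $u\in T(\bar x)$ be a unit vector. Assumption B, applied to the constant sequence $\bar x$ and to $\{x_k\}_K$, gives $u_k\in T_{I(\bar x)}(x_k)$ with $u_k\to u$. The derivation of (9) used only Assumption A and did not use $K\subseteq K^*$. So for large $k\in K$, we have $u_k\in T_{I_k}(x_k)$, and $u_k$ is a combination of boundedly many vectors of $G_k$ with bounded nonnegative coefficients. Pass to a subsequence on which the vectors and the coefficients converge. ∎

**Note 3.** Such a $\rho$ exists if all the sets $D_k$ lie in one finite set, as can be arranged for linear constraints. Indeed, by Carathéodory's theorem, each $u\in T$ is a nonnegative combination of a linearly independent subset of $D_k\cap T$, and only finitely many such subsets occur.

**Note 4.** For arbitrary constraints, let $D_k$ consist of the normalized nonzero vertices of the polytopes $T\cap[-1,1]^n$, where $T$ ranges over the cones in Assumption 1 or 2. Their number is bounded in terms of $m$ and $n$. Each unit vector of $T$ is a convex combination of vertices of norm at most $\sqrt n$. Hence this choice satisfies Assumption 1 or 2, and Proposition 5.3 applies with $\rho=\sqrt n$. For these directions, as for those of Note 3, the stationarity conclusions of [6] hold under Assumptions A, B, C alone.

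## References

[1] C. Audet and J. E. Dennis, Jr., *Mesh adaptive direct search algorithms for constrained optimization*, SIAM Journal on Optimization, 17 (2006), 188–217.

[2] A. Brilli, A. Cristofari, G. Liuzzi, and S. Lucidi, *Complexity results and active-set identification of a derivative-free method for bound-constrained problems*, arXiv:2402.10801, 2024.

[3] X. Jia, M. Lapucci, and P. Mansueto, *Projection-based curve pattern search for black-box optimization over smooth convex sets*, arXiv:2503.20616, 2025.

[4] T. G. Kolda, R. M. Lewis, and V. Torczon, *Optimization by direct search: new perspectives on some classical and modern methods*, SIAM Review, 45 (2003), 385–482.

[5] T. G. Kolda, R. M. Lewis, and V. Torczon, *Stationarity results for generating set search for linearly constrained optimization*, SIAM Journal on Optimization, 17 (2006), 943–968.

[6] S. Lucidi, M. Sciandrone, and P. Tseng, *Objective-derivative-free methods for constrained optimization*, Report R. 502, IASI-CNR, Rome, 1999. Journal version: Mathematical Programming, 92 (2002), 37–59.
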